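# Stability of the CycleGAN kernel and symmetry breaking by the identity loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Moriakov, Adler and Teuwen showed that the exact solutions of CycleGAN form a principal homogeneous space for the automorphism group of the data distribution. We extend this description to all approximate solutions and to the minimizers of the loss with an identity term. Every pair of measurable generators with loss at most $\varepsilon$ lies within distance $O(\sqrt\varepsilon)$ of the homogeneous space, and we determine the optimal asymptotic constant. For the extended loss we prove, under an explicit condition on the weights, that minimizers are exactly cycle consistent and that any two differ by a unique automorphism. For a strictly convex norm there is exactly one minimizer, whereas for every other norm infinitely many can occur. In the Euclidean case the minimizer converges to the monotone Monge map as the identity weight tends to zero.

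## 1 Introduction

In unpaired translation one looks for a correspondence between two probability spaces $\mathrm X=(X,\mu)$ and $\mathrm Y=(Y,\nu)$, such as two imaging modalities, without seeing matched samples. CycleGAN (Zhu et al., 2017) trains generators $G:X\to Y$ and $F:Y\to X$ to match the distributions and to invert each other. Given an $f$-divergence $D_f$ and a norm, the *cycle consistency loss* and the *CycleGAN loss* are
$$\mathcal L_{\rm cyc}(G,F)=\mathbb E_\mu\|F(G(x))-x\|+\mathbb E_\nu\|G(F(y))-y\|,$$
$$\mathcal L(G,F)=D_f(G_*\mu\Vert\nu)+D_f(F_*\nu\Vert\mu)+\alpha_{\rm cyc}\mathcal L_{\rm cyc}(G,F),$$
where $\alpha_{\rm cyc}>0$. Following Moriakov et al. (2020), we also consider the *extended loss*
$$\mathcal L_{\rm ext}(G,F)=\mathcal L(G,F)+\alpha_{\rm id}\big(\mathbb E_\mu\|G(x)-x\|+\mathbb E_\nu\|F(y)-y\|\big).$$
The identity term of Zhu et al. evaluates each generator on its target domain instead, and we do not treat that variant.

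Moriakov et al. proved that the kernel $\mathcal K=\{\mathcal L=0\}$ consists of the pairs $(T,T^{-1})$ with $T:\mathrm X\to\mathrm Y$ an isomorphism. The group $\mathrm{Aut}(\mathrm X)$ acts on it freely and transitively by $(G,F)\mapsto(G\circ\varphi,\varphi^{-1}\circ F)$. They also bounded from above the effect of a smooth automorphism on $\mathcal L_{\rm ext}$. This leaves two questions. Does the homogeneous space account for *all* pairs with small loss? And how much of the symmetry actually survives the identity term?

Later work removed the ambiguity by changing the problem. Shrestha & Fu (2024) match several conditional distributions, and Shrestha et al. (2026) use Jacobian sparsity and an aligned pair. Closest to us, de Bézenac et al. (2019) minimize a strictly convex function of the displacement over the kernel, and Xu et al. (2026) add a quadratic displacement term and recover the Brenier map as its weight vanishes. Both rely on uniqueness of the optimal transport map, which fails when the cost is a norm (Feldman & McCann, 2002). Statistical errors of the loss are studied by Chakrabarty & Das (2022) and Sun et al. (2024). We are not aware of earlier answers to either question for the losses above.

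We answer both in Section 2. Theorem 2.1 is a quantitative form of the theorem of Moriakov et al., with the optimal rate and constant. Theorem 2.2 describes the minimizers of the extended loss at a fixed identity weight and proves uniqueness for strictly convex norms. Theorem 2.3 identifies the point of the kernel selected by a vanishing Euclidean identity term. In Section 3 we show that the hypothesis on the norm cannot be weakened. Appendix A collects the standard facts we use, and Appendix B treats polyhedral norms.

## 2 Theory

Throughout, $X,Y\subset\mathbb R^n$ are compact, $\mu,\nu$ are nonatomic Borel probability measures, and generators are arbitrary Borel maps. Equality of maps is understood modulo null sets. We assume $f\in C^2(0,\infty)$ and $f''>0$, with the normalization $f(1)=f'(1)=0$. This includes the Kullback–Leibler, Jensen–Shannon, Hellinger and $\chi^2$ divergences. The set of couplings of $\mu$ and $\nu$ is denoted by $\Pi(\mu,\nu)$.

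### 2.1 Stability of the principal homogeneous space

We measure the distance between pairs of generators by
$$d\big((G,F),(G',F')\big)=\mathbb E_\mu\|G-G'\|+\mathbb E_\nu\|F-F'\|.$$
To a pair we attach its *graph measures* $\pi_G=(\mathrm{id},G)_*\mu$ and $\pi_F=(F,\mathrm{id})_*\nu$ on $X\times Y$. This space carries the metric $\|x-x'\|+\|y-y'\|$, with diameter $\Lambda$ and Wasserstein distance $W_1$. Comparing maps through their graph measures is the idea behind the $TL^1$ distance of García Trillos & Slepčev (2016).

We first need a way to build generators from measures. It is a two-sided version of the classical approximation of couplings by maps, cf. Pratelli (2007).

**Lemma 2.1 (Realization).** *Let $\pi,\pi'$ be mutually absolutely continuous probability measures on $X\times Y$, where $\pi$ has first marginal $\mu$ and $\pi'$ has second marginal $\nu$. Let $(X_i),(Y_j)$ be finite Borel partitions. There is a pair $(G,F)$ with $\mathcal L_{\rm cyc}(G,F)=0$ and*
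$$\mathcal L(G,F)\le D_f(\pi\Vert\pi')+D_f(\pi'\Vert\pi),$$
*such that $\pi_G(X_i\times Y_j)=\pi(X_i\times Y_j)$ and $\pi_F(X_i\times Y_j)=\pi'(X_i\times Y_j)$ for all $i,j$. In particular, $\pi_G\to\pi$ and $\pi_F\to\pi'$ in $W_1$ as the mesh tends to zero.*

*Proof.* Put $p_{ij}=\pi(X_i\times Y_j)$ and $q_{ij}=\pi'(X_i\times Y_j)$. These numbers vanish simultaneously. Split $X_i$ into sets $A_{ij}$ of $\mu$-measure $p_{ij}$, and $Y_j$ into sets $B_{ij}$ of $\nu$-measure $q_{ij}$. When $p_{ij}>0$, let $G:A_{ij}\to B_{ij}$ be an isomorphism of the normalized measures (Fact A.1), with inverse $F$. The cycle loss vanishes and the masses are as claimed. The two divergences are $\sum q_{ij}f(p_{ij}/q_{ij})$ and $\sum p_{ij}f(q_{ij}/p_{ij})$, so Jensen's inequality gives the bound. ∎

Define
$$\omega(\varepsilon)=\sup\{d((G,F),\mathcal K):\mathcal L(G,F)\le\varepsilon\},\qquad c_f=\inf_{0\le r<1}\frac{f(r)}{(1-r)^2}>0,$$
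$$S=\sup\big\{\sqrt{\mathrm{Var}_\gamma\, u}:\ \gamma\in\Pi(\mu,\nu),\ u\text{ is 1-Lipschitz on }X\times Y\big\}>0.$$
Thus $S^2$ is the largest spread constant (Alon et al., 1998) of a coupling.

**Theorem 2.1 (Stability of the kernel).** *The following assertions hold.*

1. *For every pair of generators, $d((G,F),\mathcal K)=W_1(\pi_G,\pi_F)$.*
2. *For every $\varepsilon\ge0$, $\ \omega(\varepsilon)\le \varepsilon/\alpha_{\rm cyc}+\Lambda\sqrt{\varepsilon/(2c_f)}$.*
3. *$\displaystyle\lim_{\varepsilon\to0}\omega(\varepsilon)/\sqrt\varepsilon=S/\sqrt{f''(1)}$.*

So once a single exact solution is fixed, its $\mathrm{Aut}(\mathrm X)$-orbit comes within $O(\sqrt\varepsilon)$ of every pair with loss at most $\varepsilon$. The generators need not be continuous or injective.

*Proof.* For the first claim let $q(x,y)=\|G(x)-y\|+\|x-F(y)\|$. The definitions give
$$W_1(\pi_G,\pi_F)=\inf_{\gamma\in\Pi(\mu,\nu)}\int q\,d\gamma,\qquad d\big((G,F),(T,T^{-1})\big)=\int q\,d\pi_T$$
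for every isomorphism $T$, which proves "$\ge$". Conversely, given $\gamma$ and $\delta>0$, choose finite partitions on whose cells $x,G(x)$ and $y,F(y)$ oscillate by at most $\delta$. Lemma 2.1 with $\pi=\pi'=\gamma$ gives an exact solution with $\int q\,d\pi_T\le\int q\,d\gamma+4\delta$.

Secondly, let $\mathcal L(G,F)\le\varepsilon$. By symmetry we may assume $D_f(G_*\mu\Vert\nu)\le\varepsilon/2$. Let $u$ be 1-Lipschitz with $\int u\,d\pi_F=0$, and put $\bar u(y)=u(F(y),y)$. Since $u(x,G(x))\le\bar u(G(x))+\|F(G(x))-x\|$, we have
$$\int u\,d\pi_G\le\frac{\varepsilon}{\alpha_{\rm cyc}}+\int\bar u\,dG_*\mu.\tag{1}$$
The function $\bar u$ has $\nu$-mean zero and oscillation at most $\Lambda$. Hence the last integral is at most $\Lambda\,\mathrm{TV}(G_*\mu,\nu)\le\Lambda\sqrt{\varepsilon/(2c_f)}$, by Fact A.2. Kantorovich–Rubinstein duality gives the second claim.

We now sharpen this estimate, with all error terms uniform in $G,F,u$. Fact A.2 also gives $\mathrm{TV}(F_*\nu,\mu)=O(\sqrt\varepsilon)$. Coupling $F(y)$ maximally with a sample from $\mu$ produces an element of $\Pi(\mu,\nu)$ within total variation $O(\sqrt\varepsilon)$ of $\pi_F$. Therefore $\int\bar u^2d\nu\le S^2+o(1)$. For small $t>0$, inequality (A) of Fact A.2 with $r=(f')^{-1}(t\bar u)$ gives
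$$t\int\bar u\,dG_*\mu\le\frac\varepsilon2+\frac{t^2}{2f''(1)}\int\bar u^2d\nu+o(t^2).$$
Taking $t=\sqrt{\varepsilon f''(1)}/S$ and using (1), we get $\omega(\varepsilon)\le(S+o(1))\sqrt{\varepsilon/f''(1)}$.

Finally, take $\gamma\in\Pi(\mu,\nu)$ with $\gamma\ge\delta\,\mu\otimes\nu$ for some $\delta>0$, and a 1-Lipschitz $u$ with $\gamma$-mean zero and variance $V>0$. Mixing a nearly extremal coupling with $\mu\otimes\nu$ shows that $V$ can be arbitrarily close to $S^2$. With $u_0(x)=\mathbb E_\gamma[u\mid x]$, put
$$\pi'=\gamma-t\,(u_0\mu)\otimes\nu,\qquad \pi=\pi'+t\,u\gamma .$$
Both measures have density $1+O(t)$ with respect to $\gamma$. The first marginal of $\pi$ is $\mu$ and the second marginal of $\pi'$ is $\nu$. Since $d\pi/d\pi'=1+tu+O(t^2)$ uniformly,
$$D_f(\pi\Vert\pi')+D_f(\pi'\Vert\pi)=f''(1)Vt^2+o(t^2),\qquad W_1(\pi,\pi')\ge\int u\,d(\pi-\pi')=tV.$$
Fix $0<\theta<1$ and take $t=\theta\sqrt{\varepsilon/(f''(1)V)}$. Lemma 2.1 and the first claim give $\omega(\varepsilon)\ge\theta\sqrt{V\varepsilon/f''(1)}$ for small $\varepsilon$. Let $\theta\to1$ and $V\to S^2$. ∎

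The choice of adversarial loss matters here. With Wasserstein terms, the two generators can converge to unrelated exact solutions. This resembles the hiding of information at fine scales observed by Chu et al. (2017).

**Proposition 2.1 (Instability for Wasserstein losses).** *For any isomorphisms $T_0,T_1:\mathrm X\to\mathrm Y$ there are pairs $(G_k,F_k)\to(T_0,T_1^{-1})$ with zero cycle loss and $W_1((G_k)_*\mu,\nu)+W_1((F_k)_*\nu,\mu)\to0$.*

*Proof.* For $k\ge2$ apply Lemma 2.1, with mesh $1/k$, to
$$\pi=(1-\tfrac1k)\pi_{T_0}+\tfrac1k\pi_{T_1},\qquad \pi'=\tfrac1k\pi_{T_0}+(1-\tfrac1k)\pi_{T_1}.$$
Then $\pi_{G_k}\to\pi_{T_0}$ and $\pi_{F_k}\to\pi_{T_1}$. Take marginals and use Fact A.3. ∎

### 2.2 Minimizers of the extended loss

From now on $\mu$ and $\nu$ have Lebesgue densities, as in the perturbation bound of Moriakov et al. We write $\alpha=\alpha_{\rm id}>0$, $c(x,y)=\|x-y\|$, $\Delta=\max_{X\times Y}c$ and
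$$h(r)=f(r)+rf(1/r).$$
Our condition on the weights is that, for some $R>1$,
$$h'(R)>2\alpha\Delta\quad\text{and}\quad\alpha_{\rm cyc}>\kappa\alpha,\qquad\text{where }\ \kappa=\max_{r\in J}\frac{f''(r)}{r\,h''(r)},\quad J=[1/R,R].\tag{C}$$

For the Kullback–Leibler and Pearson $\chi^2$ divergences, $h'(R)\to\infty$ and the ratio equals $1/(1+r)$ and $r^2/(1+r^3)$ respectively. In these cases **(C) holds whenever $\alpha_{\rm id}\le\alpha_{\rm cyc}$**, for any data. For general $f$ the ratio equals $1/2$ at $r=1$, so (C) holds if $\alpha_{\rm id}\le\alpha_{\rm cyc}$ and $\alpha_{\rm id}\Delta$ is below a constant depending only on $f$. For the Jensen–Shannon generator $f(r)=r\log r-(r+1)\log\frac{r+1}2$, one can take this constant to be $\log\frac43$.

A norm is *strictly convex* if its unit sphere contains no segment, and *polyhedral* if its unit ball is a polytope. Every $\ell^p$ norm is of one of these types.

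**Theorem 2.2 (Minimizers of the extended loss).** *Assume (C). There are a compact set $\Gamma\subset X\times Y$ and a Borel probability density $w:Y\to J$ with respect to $\nu$ such that the following assertions hold.*

1. *A pair $(G,F)$ minimizes $\mathcal L_{\rm ext}$ if and only if $G:(X,\mu)\to(Y,w\nu)$ is an isomorphism with essential inverse $F$ and $(x,G(x))\in\Gamma$ almost surely.*
2. *For any two minimizers $(G,F)$ and $(G',F')$ there is a unique $\varphi\in\mathrm{Aut}(\mathrm X)$ with $(G',F')=(G\circ\varphi,\varphi^{-1}\circ F)$. Moreover, $\|G'(x)-x\|=\|G(x)-x\|$ almost surely.*
3. *If the norm is strictly convex, there is exactly one minimizer, and every minimizing sequence converges to it in $d$.*
4. *If the norm is polyhedral, a minimizer exists.*

Uniqueness does not come from comparing points of the kernel. For the uniform measures on $[0,1]$ and $[2,3]$, the extended loss equals $4\alpha$ on the whole kernel, and yet it has a unique minimizer. Informally speaking, the minimizer accepts a small error in the distributions, and the local density ratio then determines how far each point travels.

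We compare $\mathcal L_{\rm ext}$ with the dual of an unbalanced transport problem in the semi-coupling form of Chizat et al. (2018). Potentials and optimal maps for such problems are studied by Savaré & Sodini (2024), with maps obtained under conditions on the differential of the cost. Lemma 2.2 is a version of this duality with explicit bounds. The steps specific to our problem are the exactness of the cycle penalty (Lemma 2.3) and the rigidity for a norm cost (Lemma 2.4).

Put $k(r)=rf'(r)-f(r)$ and
$$P(r)=h'(r)=f'(r)-k(1/r),\qquad Q(r)=P(1/r)=f'(1/r)-k(r).$$
Then $rP(r)+Q(r)=h(r)$, $P'=h''>0$ and $Q'(r)=-rh''(r)$. Call $(a,b)\in C(X)\times C(Y)$ *admissible* if
$$r\big(a(x)-\alpha c(x,y)\big)+b(y)-\alpha c(x,y)\le h(r)\qquad\text{for all }x\in X,\ y\in Y,\ r\in J.\tag{2}$$
Let $m$ be the supremum of $\int a\,d\mu+\int b\,d\nu$ over admissible pairs.

Substitute $p=r/(1+r)$ and $\eta(p)=h(r)/(1+r)$. Then (2) reads $H(a(x),b(y))\le\alpha c(x,y)$, where
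$$H(s,t)=\max_{\frac1{1+R}\le p\le\frac R{1+R}}\big[ps+(1-p)t-\eta(p)\big].$$
We have $\eta''(p)=(1+r)^3h''(r)>0$, $\eta(p)=\eta(1-p)$ and $\eta(\frac12)=0$. Hence $H$ is symmetric and $C^1$, with gradient $(p,1-p)$ given by the unique maximizer. The sign of $p-\frac12$ is that of $s-t$, and
$$(s+t)/2\le H(s,t)\le\max(s,t).\tag{3}$$

**Lemma 2.2 (Potentials).** *The value $m$ is attained by $(1+R)\alpha$-Lipschitz functions $a,b\le2\alpha\Delta$. On the contact set $\Gamma=\{H(a,b)=\alpha c\}$ there is a continuous function $\rho:\Gamma\to J$ with*
$$a-\alpha c=P(\rho),\qquad b-\alpha c=Q(\rho).\tag{4}$$
*There are probability measures $\pi'$ and $\pi=\rho\pi'$ on $\Gamma$ such that $\pi$ has first marginal $\mu$ and $\pi'$ has second marginal $\nu$.*

*Proof.* For $x\in\mathbb R^n$, let $b^H(x)$ be the largest $s$ with $H(s,b(y))\le\alpha\|x-y\|$ for all $y\in Y$. Since $\partial_sH\ge1/(1+R)$, this function is $(1+R)\alpha$-Lipschitz. Replacing $a$ by $b^H$, and then $b$ by the analogous transform of the new $a$, preserves admissibility and decreases neither function.

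As $(0,0)$ is admissible, we may restrict to pairs with $\int a\,d\mu+\int b\,d\nu\ge0$. Integrating (2) against $\mu\otimes\nu$ for $r=R$ and $r=1/R$ then bounds both means. The Arzelà–Ascoli theorem gives a maximizer. Its contact set is nonempty, since otherwise we could add a constant to $a$.

On $\Gamma$, let $p=\rho/(1+\rho)$ be the maximizer defining $H(a(x),b(y))$. We claim that there is a probability measure $\gamma$ on $\Gamma$ for which
$$\pi=2p\gamma,\qquad\pi'=2(1-p)\gamma\tag{5}$$
have the required marginals. The pairs of marginals obtainable in this way form a weak\* compact convex set. If it missed $(\mu,\nu)$, separation would give $\xi\in C(X)$ and $\zeta\in C(Y)$ with
$$\int\xi\,d\mu+\int\zeta\,d\nu>0>\max_\Gamma\,2\big(p\xi+(1-p)\zeta\big),$$
where we placed zero between the two sides by adding one constant to both functions. For small $t>0$ the pair $(a+t\xi,b+t\zeta)$ is admissible: near $\Gamma$ by continuity of $\nabla H$, and elsewhere by compactness. This contradicts maximality.

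Since $\int p\,d\gamma=\frac12$, some $(x_0,y_0)\in\Gamma$ has $p\ge\frac12$. There $a(x_0)\ge b(y_0)$, so $a(x_0)\ge H(a(x_0),b(y_0))\ge0$ by (3). The other half of (3) gives $b(y)\le2\alpha\Delta-a(x_0)\le2\alpha\Delta$ for all $y$. By symmetry $a\le2\alpha\Delta$.

Finally, at a point of $\Gamma$ inequality (2) is an equality for $r=\rho$. If $\rho=R$, the one-sided derivative in $r$ gives $a-\alpha c\ge h'(R)>2\alpha\Delta$, which is impossible. By symmetry $\rho\ne1/R$. So the derivative vanishes, which gives (4). ∎

We fix these objects for the rest of the subsection.

**Lemma 2.3 (Exactness of the cycle penalty).** *There are continuous $e_1,e_2\ge0$ on $X\times Y$, both positive outside $\Gamma$, such that all generators satisfy*
$$\mathcal L_{\rm ext}(G,F)\ge m+(\alpha_{\rm cyc}-\kappa\alpha)\mathcal L_{\rm cyc}(G,F)+\int e_1\,d\pi_G+\int e_2\,d\pi_F.\tag{6}$$
*If $\mathcal L_{\rm ext}(G,F)=m$, then $G_*\mu$ has density $\rho(F(y),y)$ with respect to $\nu$.*

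*Proof.* Define continuous functions on $X\times Y$ by
$$r_1=P^{-1}\big(\max\{a-\alpha c,\,P(1/R)\}\big),\qquad r_2=Q^{-1}\big(\max\{b-\alpha c,\,Q(R)\}\big).$$
Since $a,b<P(R)=Q(1/R)$, they are well defined, with $r_1\in[1/R,R)$ and $r_2\in(1/R,R]$. On $\Gamma$ both equal $\rho$.

Suppose that $r_2\le r_1$ at some point. Then $r_1>1/R$ and $r_2<R$, so neither truncation is active, and
$$r_1(a-\alpha c)+b-\alpha c=r_1P(r_1)+Q(r_2)\ge h(r_1).$$
By (2) the point lies in $\Gamma$. Thus $r_1<r_2$ outside $\Gamma$.

By the definition of $\kappa$, the function $f'\circ Q^{-1}$ is $\kappa$-Lipschitz on $Q(J)$. The function $r_2$ depends on $x$ only through $c$, so $f'(r_2)$ is $\kappa\alpha$-Lipschitz in $x$. Likewise $1/r_1=Q^{-1}(\max\{a-\alpha c,Q(R)\})$, so $f'(1/r_1)$ is $\kappa\alpha$-Lipschitz in $y$. Inequality (A) with the test function $r_2(F(y),y)$ gives
$$\begin{aligned}D_f(G_*\mu\Vert\nu)&\ge\mathbb E_\mu f'\big(r_2(F(G(x)),G(x))\big)-\int k(r_2)\,d\pi_F\\&\ge\int f'(r_2)\,d\pi_G-\int k(r_2)\,d\pi_F-\kappa\alpha\,\mathbb E_\mu\|F(G(x))-x\|.\end{aligned}\tag{7}$$
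In the same way, the test function $1/r_1(x,G(x))$ gives
$$D_f(F_*\nu\Vert\mu)\ge\int f'(1/r_1)\,d\pi_F-\int k(1/r_1)\,d\pi_G-\kappa\alpha\,\mathbb E_\nu\|G(F(y))-y\|.$$
Add the cycle and identity terms, and note that $\int a\,d\pi_G+\int b\,d\pi_F=m$. We obtain (6) with
$$e_1=\big[f'(r_2)-f'(r_1)\big]+\big[P(r_1)-a+\alpha c\big],$$
$$e_2=\big[f'(1/r_1)-f'(1/r_2)\big]+\big[Q(r_2)-b+\alpha c\big].$$
All four brackets are nonnegative, and the first one in each line is positive outside $\Gamma$.

If $\mathcal L_{\rm ext}(G,F)=m$, then $\pi_F(\Gamma)=1$ and the first inequality in (7) is an equality. The equality case of (A) gives the last claim. ∎

**Lemma 2.4 (Rigidity of the displacement).** *For Lebesgue-almost every $x$ the following holds. If $(x,y_0),(x,y_1)\in\Gamma$, then $\rho$ agrees at these two points, and the whole segment $[y_0,y_1]$ lies at constant distance from $x$. The same is true with the roles of $x$ and $y$ exchanged.*

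*Proof.* By Rademacher's theorem we may assume that $b^H$ is differentiable at $x$, with gradient $g$. Let $(x,y_i)\in\Gamma$. Then $b^H(x)=a(x)$, and $x'\mapsto H(b^H(x'),b(y_i))$ touches the convex function $\alpha\|x'-y_i\|$ from below at $x$. Its gradient $p_ig$ is therefore a subgradient, where $p_i=\rho_i/(1+\rho_i)$ and $\rho_i=\rho(x,y_i)$. In terms of the dual norm,
$$p_i\|g\|_*\le\alpha,\qquad p_i\,g\cdot(x-y_i)=\alpha\|x-y_i\|.\tag{8}$$

Suppose that $\|x-y_1\|>\|x-y_0\|$. Then $y_1\ne x$, so $p_1\|g\|_*=\alpha$. By (4) we have $P(\rho_1)<P(\rho_0)$, hence $p_1<p_0$ and $p_0\|g\|_*>\alpha$. This contradicts (8).

So the two distances agree, and $\rho_0=\rho_1$ by (4). The second relation in (8) now holds for both points with the same functional $p_0g/\alpha$, of dual norm at most one. Hence no point of the segment is closer to $x$ than the endpoints, and by convexity none is farther. ∎

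*Proof of Theorem 2.2.* By (4),
$$\int\big[h(\rho)+(1+\rho)\alpha c\big]\,d\pi'=\int(\rho a+b)\,d\pi'=m.\tag{9}$$
The left side equals $D_f(\pi\Vert\pi')+D_f(\pi'\Vert\pi)+\alpha\int c\,d(\pi+\pi')$. Lemmas 2.1 and 2.3 therefore give $\inf\mathcal L_{\rm ext}=m$.

Put $w(y)=\max\{\rho(x,y):(x,y)\in\Gamma\}$, with $w(y)=1$ if this set is empty. This function is Borel. By Lemma 2.4, $\rho(x,y)=w(y)$ on $\Gamma$ for all $y$ outside a Lebesgue null set. In particular $\pi\in\Pi(\mu,w\nu)$.

Let $(G,F)$ be a minimizer. By Lemma 2.3 its cycle loss vanishes, $\pi_G(\Gamma)=1$ and $G_*\mu=w\nu$. Since $w\nu$ is equivalent to $\nu$, the pair has the form stated in the first claim.

Conversely, a pair of that form has zero cycle loss, $\pi_G=w\pi_F=\rho\pi_F$ and $F_*\nu=\mu/(w\circ G)$. Its two divergences are $\int f(w)\,d\nu$ and $\int wf(1/w)\,d\nu$. Its extended loss is thus the left side of (9) with $\pi_F$ in place of $\pi'$, and the same computation gives $m$.

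For the second claim, $G$ and $G'$ are isomorphisms onto the same space $(Y,w\nu)$. As in Moriakov et al., $\varphi=F\circ G'$ works and is the only choice. The equality of displacements follows from Lemma 2.4.

Now let the norm be strictly convex. By Lemma 2.4, after removing null sets from $X$ and $Y$, the set $\Gamma$ has at most one point over each $x$ and each $y$. It carries $\pi$, so by Fact A.1 it is the graph of an isomorphism $G^\star:(X,\mu)\to(Y,w\nu)$, with inverse $F^\star$. By the first claim, $(G^\star,F^\star)$ is the only minimizer.

For a minimizing sequence, (6) shows that every weak limit point of $\pi_{G_k}$ is carried by $\Gamma$. It has first marginal $\mu$, so it equals $\pi_{G^\star}$. The same argument applies to $\pi_{F_k}$, and Fact A.3 gives convergence in $d$. The fourth claim is proved in Appendix B. ∎

### 2.3 A base point for the kernel

A principal homogeneous space has no preferred point, but a Euclidean identity term supplies one. Among the couplings minimizing $\int c\,d\gamma$, exactly one minimizes $\int c^2d\gamma$. It is induced by an isomorphism $T$, the *monotone Monge map* (Fact A.4).

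**Theorem 2.3 (Vanishing identity weight).** *Let the norm be Euclidean, and fix $f$ and $\alpha_{\rm cyc}$. For all small $\alpha>0$ the extended loss has a unique minimizer, and it converges in $d$ to $(T,T^{-1})$ as $\alpha\to0$.*

*Proof.* For small $\alpha$, condition (C) holds with $R=2$. We add a subscript $\alpha$ to the objects of Lemma 2.2. The graph measures of the minimizer are given by (5).

The functions $a_\alpha/2\alpha$ and $b_\alpha/2\alpha$ are uniformly Lipschitz and at most $\Delta$, and their means have nonnegative sum. So every sequence $\alpha\to0$ has a subsequence along which they converge uniformly to some $u$ and $v$, and $\gamma_\alpha\to\gamma_0$ weakly. Since $a_\alpha-b_\alpha\to0$, we have $p_\alpha\to\frac12$ uniformly. Hence both graph measures converge to $\gamma_0$, and $\gamma_0\in\Pi(\mu,\nu)$. By Fact A.3 it suffices to show that $\gamma_0=\pi_T$.

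Let $W=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma$. From (3) we get $u(x)+v(y)\le c(x,y)$. Identity (9) can be written as
$$m_\alpha=2\int\big(\eta(p_\alpha)+\alpha c\big)\,d\gamma_\alpha.\tag{10}$$
Dividing by $2\alpha$ and using $\eta\ge0$, we obtain
$$W\ge\int u\,d\mu+\int v\,d\nu\ge\int c\,d\gamma_0\ge W.$$
Thus $\gamma_0$ is optimal for $c$, and $u+v=c$ almost surely under every optimal coupling.

Write $H(s,t)=\frac{s+t}2+\psi(s-t)$, where $\psi(z)=z^2/(2\eta''(\frac12))+o(z^2)$. Let $\gamma_1$ be any optimal coupling. Integrating $H(a_\alpha,b_\alpha)\le\alpha c$ against it gives
$$m_\alpha\le2\alpha W-2\int\psi(a_\alpha-b_\alpha)\,d\gamma_1.$$
On the other hand, the definition of $H(2\alpha u,2\alpha v)$ and the bound $u+v\le c$ give
$$\eta(p_\alpha)+\alpha c\ge2\alpha\big(p_\alpha u+(1-p_\alpha)v\big)-\psi\big(2\alpha(u-v)\big).$$
By (5) and (10), it follows that
$$m_\alpha\ge2\alpha W-2\int\psi\big(2\alpha(u-v)\big)\,d\gamma_\alpha.$$
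Comparing the two bounds at order $\alpha^2$ yields $\int(u-v)^2d\gamma_0\ge\int(u-v)^2d\gamma_1$. Under both couplings $(u-v)^2=2u(x)^2+2v(y)^2-c^2$, so $\int c^2d\gamma_0\le\int c^2d\gamma_1$. Therefore $\gamma_0=\pi_T$. ∎

## 3 Examples of residual symmetry

We now show that exact symmetries of the extended loss can survive when the norm is not strictly convex. We begin with the $\ell^1$ norm, which is the usual choice in practice.

**Proposition 3.1 (Symmetries of the $\ell^1$ loss).** *In Theorem 2.2 take the $\ell^1$ norm, and suppose that a minimizer $G$ changes at least two coordinates of $x$ with positive probability. Then $\mathrm{Aut}(\mathrm X)$ contains a copy of $\mathrm{Aut}([0,1])$ whose elements $\varphi$ give distinct minimizers $(G\circ\varphi,\varphi^{-1}\circ F)$.*

*Proof.* There are indices $i\ne j$, signs $\sigma_i,\sigma_j$ and rationals $z_i,z_j$ such that
$$E=\{x:\ \sigma_lx_l<z_l<\sigma_lG_l(x)\text{ for }l=i,j\}$$
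has positive measure. Consider the lines on which $\sigma_ix_i+\sigma_jx_j$ and all coordinates other than $i,j$ are constant. The conditional measures of $\mu|_E$ on these lines have densities. Their distribution functions identify $(E,\mu|_E)$ with the product of the space of lines and $[0,1]$. Let $\mathrm{Aut}([0,1])$ act on the second factor, and trivially outside $E$.

For such $\varphi$, the choice of $E$ gives $\|G(\varphi(x))-x\|_1=\|G(\varphi(x))-\varphi(x)\|_1$ almost surely. Integrating this, and then substituting $x=\varphi^{-1}(F(y))$, shows that both identity terms are unchanged. Here we use $F_*\nu\ll\mu$. The divergences are unchanged because $\varphi$ preserves $\mu$, and the cycle loss stays zero. The minimizers are distinct because $G$ is essentially injective. ∎

**Proposition 3.2 (Strict convexity is necessary).** *Suppose that the norm is not strictly convex and that $0<\alpha_{\rm id}<2\alpha_{\rm cyc}$. Then there are uniform distributions on two parallelepipeds for which (C) holds and $\mathcal L_{\rm ext}$ has uncountably many minimizers.*

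*Proof.* Choose $v$ and $e\neq0$ with $\|v+te\|=1$ for $|t|\le1$, and a functional $\ell$ of dual norm one with $\ell(v)=1$. Then $\ell(e)=0$. Complete $v,e$ to a basis using vectors in $\ker\ell$, and denote the coordinates by $(s,t,z)$. In these coordinates let $X=[0,\delta]^n$ and $Y=X+2\delta v$. Taking first $R$ close to one and then $\delta$ small ensures (C), both here and for the uniform measures on $[0,\delta]$ and $[2\delta,3\delta]$.

Let $g$, $(a,b)$ and $m_1$ be the minimizer, the potentials and the minimum of this one-dimensional problem. The pair $(a\circ\ell,b\circ\ell)$ is admissible, so $m\ge m_1$. For any automorphism $\theta$ of $[0,\delta]$, put $G_\theta(s,t,z)=(g(s),\theta(t),z)$. Since $|\theta(t)-t|\le\delta\le g(s)-s$, its displacement has norm $g(s)-s$. Hence $\mathcal L_{\rm ext}(G_\theta,G_\theta^{-1})=m_1$ for every $\theta$. ∎

## 4 Discussion and future work

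We have shown that the homogeneous space of Moriakov et al. describes all solutions of small loss, with a sharp error bound. Under (C), the norm decides whether the identity term removes the ambiguity for all data: it does so exactly when the norm is strictly convex. Their warning about residual symmetry thus holds in an exact form for the $\ell^1$ loss. Of course, a unique minimizer need not be the semantically correct translation.

Our results concern population losses over all measurable generators, and say nothing about training dynamics or restricted architectures. We do not know what happens when (C) fails, for instance for the Jensen–Shannon divergence with large $\alpha_{\rm id}\Delta$. Existence of minimizers for norms that are neither strictly convex nor polyhedral also remains open, as does a convergence rate in the third claim of Theorem 2.2.

## A Background

An *isomorphism* of probability spaces is a measure-preserving map with a measurable two-sided inverse modulo null sets, called its *essential inverse*.

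**Fact A.1** (Kechris, 1995, Theorems 17.41 and 15.1). Any two nonatomic standard Borel probability spaces are isomorphic. If a coupling is carried by a Borel set on which both projections are injective, then by the Lusin–Souslin theorem this set is the graph of an isomorphism between the marginals.

For probability measures with Lebesgue decomposition $\sigma=g\tau+\sigma^\perp$ we set
$$D_f(\sigma\Vert\tau)=\int f(g)\,d\tau+f'(\infty)\|\sigma^\perp\|,\qquad \mathrm{TV}(\sigma,\tau)=\int(1-g)_+\,d\tau,$$
where $f(0)$ and $f'(\infty)$ are limits, possibly infinite, and $\|\sigma^\perp\|$ is the total mass.

**Fact A.2.** We have $c_f\,\mathrm{TV}(\sigma,\tau)^2\le D_f(\sigma\Vert\tau)$. Moreover, let $k(r)=rf'(r)-f(r)$. For every Borel function $r$ with values in a compact subset of $(0,\infty)$,
$$D_f(\sigma\Vert\tau)\ge\int f'(r)\,d\sigma-\int k(r)\,d\tau,\tag{A}$$
with equality if and only if $\sigma=r\tau$.

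The first statement follows from $f(g)\ge c_f(1-g)_+^2$ and Jensen's inequality. The second is the usual variational bound. It follows from $f'(r)<f'(\infty)$ and the tangent inequality $f(g)\ge gf'(r)-k(r)$, which is strict unless $g=r$.

**Fact A.3.** If $\pi_{G_k}\to\pi_G$ weakly, then $\mathbb E_\mu\|G_k-G\|\to0$, and similarly for $F$.

Indeed, for continuous $\tilde G:X\to\mathbb R^n$ we have $\mathbb E_\mu\|G_k-\tilde G\|\to\mathbb E_\mu\|G-\tilde G\|$. So $\limsup_k\mathbb E_\mu\|G_k-G\|\le2\,\mathbb E_\mu\|G-\tilde G\|$, which can be made arbitrarily small.

**Fact A.4** (Santambrogio, 2015, Section 3.1). Let $\mu,\nu$ be compactly supported with $\mu$ absolutely continuous, and let $|\cdot|$ be the Euclidean norm. Among the couplings minimizing $\int|x-y|\,d\gamma$, exactly one minimizes $\int|x-y|^2d\gamma$, and it is induced by a map. If $\nu$ is absolutely continuous too, then by symmetry this map is an isomorphism.

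**Fact A.5** (Ambrosio et al., 2008, Theorem 6.1.4). An optimal coupling of finite cost for a lower semicontinuous cost with values in $[0,\infty]$ is carried by a cyclically monotone Borel set. In particular, exchanging the targets of two points of this set cannot lower their total cost.

## B Existence for polyhedral norms

We prove the fourth claim of Theorem 2.2. The use of a secondary cost follows Ambrosio et al. (2004), and the density point argument is modelled on Champion & De Pascale (2010).

The couplings of $\mu$ and $w\nu$ carried by $\Gamma$ form a weakly compact set containing $\pi$. Let $\bar\pi$ minimize the Euclidean cost $\int|x-y|^2$ over this set. Apply Fact A.5 to the cost equal to $|x-y|^2$ on $\Gamma$ and to $+\infty$ elsewhere. By inner regularity, $\bar\pi$ is carried by a $\sigma$-compact set $\Sigma\subset\Gamma$ such that
$$(x,y),(x',y')\in\Sigma\ \text{ and }\ (x,y'),(x',y)\in\Gamma\quad\Longrightarrow\quad\langle x'-x,\,y'-y\rangle\ge0.\tag{11}$$
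We show that $\Sigma$ has at most one point over Lebesgue-almost every $x$. The same then holds for $y$ by symmetry, and Fact A.1 with the first claim of Theorem 2.2 gives a minimizer.

For a proper face $\Phi$ of the unit ball with $\dim\Phi\ge1$, let $C_\Phi$ be the cone over $\Phi$ and let $V_\Phi=\mathrm{span}(\Phi-\Phi)$. On $C_\Phi$ the norm agrees with a linear functional vanishing on $V_\Phi$. For an open ball $U$ with rational center and radius, the set
$$E(\Phi,U)=\{x:\ (x,y)\in\Sigma\text{ and }y-x\in C_\Phi\text{ for some }y\in U\}$$
is $\sigma$-compact. By Fubini's theorem and the Lebesgue density theorem, almost every $x\in E(\Phi,U)$ is a density point of $E(\Phi,U)\cap(x+V_\Phi)$ within $x+V_\Phi$. Discard these countably many exceptional sets, along with the null set of Lemma 2.4.

Suppose that a remaining $x$ has $(x,y_0),(x,y_1)\in\Sigma$ with $y_0\ne y_1$. By Lemma 2.4, the vectors $z_i=y_i-x$ have the same positive norm, and their normalizations lie in a common proper face. Let $\Phi$ be the smallest such face. Then $z_1-z_0\in V_\Phi$, and $z_0+z_1$ lies in the relative interior of $C_\Phi$. We can therefore write
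$$C_\Phi=\{z\in\mathrm{span}\,\Phi:\ \lambda_j(z)\ge0\text{ for all }j\}$$
with finitely many linear functionals satisfying $\lambda_j(z_0+z_1)>0$.

Take a small rational ball $U\ni y_0$. By density there is $x'=x+\tau v\in E(\Phi,U)$, with $\tau>0$ arbitrarily small and $v\in V_\Phi$ arbitrarily close to $z_1-z_0$. Choose $y'\in U$ with $(x',y')\in\Sigma$ and $z'=y'-x'\in C_\Phi$. Note that $z'$ is close to $z_0$.

We check that $y'-x=z'+\tau v$ lies in $C_\Phi$. If $\lambda_j(z_0)>0$, then $\lambda_j(z'+\tau v)>0$ by continuity. If $\lambda_j(z_0)=0$, then $\lambda_j(z_1)>0$, so $\lambda_j(v)>0$ and the same conclusion holds. In the same way, $y_1-x'=z_1-\tau v$ lies in $C_\Phi$. Since $v\in V_\Phi$, we obtain
$$c(x,y')=c(x',y'),\qquad c(x',y_1)=c(x,y_1).$$
Admissibility now gives
$$H(a(x),b(y'))\le H(a(x'),b(y')),\qquad H(a(x'),b(y_1))\le H(a(x),b(y_1)).$$
As $H$ is strictly increasing in its first argument, $a(x)=a(x')$. Hence $(x,y')$ and $(x',y_1)$ belong to $\Gamma$, and (11) yields $\langle v,y'-y_1\rangle\ge0$. But this product can be made arbitrarily close to $-|y_1-y_0|^2<0$, a contradiction. ∎
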